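# Skew Young diagrams with two free boundaries and the KPZ equation in a wedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betea, Bouttier, Nejjar and Vuletić found Fredholm pfaffians $F^{2;\alpha_1,\alpha_2;\eta}$ at the edge of the up-down free boundary Schur measure. We show that they are Laplace transforms of the partition function of the continuum directed polymer in the wedge $x>|t|/4$, with absorbing walls and Brownian weights at both ends. For this one opening angle, and for sufficiently negative Brownian drifts, we obtain the exact law for any two side lengths. The proof rests on a new identity: up to an independent shift, the first row of the up-down measure is a $q$-deformed last passage time in a finite triangle whose parameters are not of product form.

## 1 Introduction and main results

**Background.** Betea, Bouttier, Nejjar and Vuletić [5] studied two kinds of measures on skew Young diagrams with free ends, called *upwards* and *up-down*. Up to an independent shift, the first row is a last passage time in an infinite reflecting strip, their *tie*. The edge limits are Fredholm pfaffians $F^{1;\cdots}$ and $F^{2;\cdots}$ respectively.

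The upwards measure has since acquired a second meaning. Imamura, Mucciconi and Sasamoto [10] matched its first row with that of the half-space $q$-Whittaker measure of [2]. They deduced pfaffian formulas for the log-gamma polymer and the KPZ equation at a straight wall [11]. He [7] and He–Wheeler [9] extended the matching by boundary parameters and a second deformation parameter. For other work on straight walls see [3, 14, 15, 16].

These matchings all involve a single skew function. The up-down measure involves two, and we know of no positive temperature model attached to it. We ask whether there is one, and in particular whether $F^{2;\cdots}$ describes the KPZ equation in some geometry. It does, for a wall that is bent once, by an angle fixed by the strength of the noise.

**Outline.** The results are stated below. Section 2 describes the growth model and Section 3 defines the pfaffians. Sections 4 and 5 contain the proofs.

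**Main results.** Fix $u,v\in(0,1)$ and alphabets $x=(x_1,\dots,x_n)$, $y=(y_1,\dots,y_m)$ with letters in $(0,1)$ and $n,m\ge1$. Put $N=n+m$ and $q=(uv)^2$ (this is not the $q$ of [5]). Consider the measure
$$\mathbb M(\mu,\lambda,\nu)\propto u^{|\mu|}v^{|\nu|}\,s_{\lambda/\mu}(x)\,s_{\lambda/\nu}(y),\qquad \mu,\nu\text{ with all columns even}.\tag{1.1}$$
The parity condition loses nothing. Adjoining the letters $a_1u$ to $x$ and $a_2v$ to $y$ gives, by the branching rule, the law of $\lambda$ in [5]. There $\mu,\nu$ are arbitrary and their odd columns have weights $a_1,a_2$.

For $1\le i<j\le N$ set
$$p_{ij}=\begin{cases}v^2x_ix_j,& j\le n,\\ x_iy_{j-n},& i\le n<j,\\ u^2y_{i-n}y_{j-n},& n<i.\end{cases}\tag{1.2}$$
Let $L$ be the $q$-deformed last passage time with these parameters, defined in Section 2. Write $(q)_k=(q;q)_k$, and let $\chi$ be independent of $L$ with $\mathbb P(\chi\le k)=(q)_\infty/(q)_k$.

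**Theorem 1.1.** *Under $\mathbb M$, the first row $\lambda_1$ has the law of $L+\chi$.*

If $n=1$ or $m=1$, then $p_{ij}$ has the product form $X_iX_j$, and we recover the matching of [10] combined with [2]. For $n,m\ge2$ it does not, since $p_{12}\,p_{N-1,N}=q\,p_{1,N-1}\,p_{2,N}$.

Next, let $w_{ij}$ be independent, with $1/w_{ij}$ Gamma distributed of shape
$$\theta_{ij}=c_i+c_j-\tfrac12\mathbf 1_{i\le n<j}.$$
Let $Z=\sum_\pi\prod_{(i,j)\in\pi}w_{ij}$, summed over up-right paths from $(1,2)$ to $(N-1,N)$ inside $\{i<j\}$. Write $\varphi_c(z)=\Gamma(c-z)/\Gamma(c+z)$. The Fredholm pfaffian $\mathcal F[f]$ attached to a function $f$ is defined in Section 3.

**Theorem 1.2.** *If $n,m\ge2$ and all $c_i\ge\frac12$, then $\mathbb E\exp(-e^{-s}Z)=\mathcal F[f](s)$ for all real $s$, where*
$$f(\zeta)=\prod_{i\le n}\varphi_{c_i}(\zeta+\tfrac14)\prod_{i>n}\varphi_{c_i}(\zeta-\tfrac14).\tag{1.3}$$

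Finally, let $\mathcal Z_1,\mathcal Z_2$ be the mild solutions on $x>0$ of
$$\partial_t\mathcal Z_i=\tfrac12\partial_x^2\mathcal Z_i+\mathcal Z_i\xi_i,\qquad \mathcal Z_i(t,0)=0,\qquad \mathcal Z_i(0,x)=e^{B_i(x)-\delta_ix}.$$
The space-time white noises $\xi_i$ and the standard Brownian motions $B_i$ are all independent. Define
$$\mathcal W=\int_0^\infty \mathcal Z_1(T_1,x)\,\mathcal Z_2(T_2,x)\,e^{x/2}\,dx.$$
As explained in Section 2, this is the partition function of a polymer in a wedge.

**Theorem 1.3.** *If $T_1,T_2>0$ and $\delta_1,\delta_2\ge\frac12$, then $\mathbb E\exp(-e^{-s}\mathcal W)=\mathcal F[f](s)$ for all real $s$, where*
$$f(\zeta)=f_1(\zeta+\tfrac14)f_2(\zeta-\tfrac14),\qquad f_i(z)=\varphi_{\delta_i}(z)\,e^{T_i(z^3/6-z/24)}.\tag{1.4}$$

**Corollary 1.4.** *Let $\eta,\alpha_1,\alpha_2>0$. Take $T_1=T_2=64\eta^3$ and $\delta_i=\frac12+\frac{\alpha_i}{4\eta}$. Then*
$$F^{2;\alpha_1,\alpha_2;\eta}(s)=\mathbb E\exp\Big(-\tfrac14\,e^{\frac43\eta^3-4\eta s}\,\mathcal W\Big).$$

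By monotone convergence, the same formula with $\alpha_2=0$, or with $\alpha_1=\alpha_2=0$, gives the other two up-down distributions of [5]. We use only the definition of these functions, and not the limit theorems of [5].

## 2 A growth model on a triangle

Throughout, a term containing $(q)_k$ with $k<0$, in its numerator or denominator, is zero. For integers $b,c\ge0$, let $b\oplus c$ be a random integer with
$$\mathbb P(b\oplus c=b+c-j)=q^{(b-j)(c-j)}\frac{(q)_b(q)_c}{(q)_j(q)_{b-j}(q)_{c-j}}.$$
The $q$-Vandermonde sum $\binom kb_q=\sum_jq^{(b-j)(c-j)}\binom cj_q\binom{k-c}{b-j}_q$ says that
$$\mathbb E\,\frac1{(q)_{k-(b\oplus c)}}=\frac{(q)_k}{(q)_{k-b}(q)_{k-c}},\qquad k\in\mathbb Z.\tag{2.1}$$
Letting $k\to\infty$ confirms that the total mass is one.

Let $V_{ij}$ be independent with $\mathbb P(V_{ij}=r)=(p_{ij};q)_\infty\,p_{ij}^r/(q)_r$. Define $G$ on $\{0\le i\le j\le N\}$ by $G(0,j)=0$, $G(i,i)=G(i-1,i)$ and, for $1\le i<j$,
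$$G(i,j)=V_{ij}+A+\big((B-A)\oplus(C-A)\big).\tag{2.2}$$
Here $A=G(i-1,j-1)$, $B=G(i,j-1)$, $C=G(i-1,j)$, and each $\oplus$ uses fresh randomness. The field $G$ is weakly increasing in both coordinates. We set $L=G(N,N)$.

Rule (2.2) is the geometric $q$-PushTASEP rule of Matveev and Petrov [13], used in half-space in [2]. At $q=0$ the operation $\oplus$ is the maximum. Its polymer limit is also known from [13]; we include a short proof.

**Lemma 2.1.** *Let $q=e^{-\epsilon}$, $u=v=q^{1/4}$, $x_i=q^{c_i-1/4}$ and $y_j=q^{c_{n+j}-1/4}$, with all $c_i\ge\frac12$. As $\epsilon\to0$, the variable $\epsilon(L+\chi)+(2N-2)\log\epsilon$ converges in law. The limit has distribution function $s\mapsto\mathbb E\exp(-e^{-s}Z)$.*

*Proof.* We have $p_{ij}=q^{\theta_{ij}}$, so $\mathbb E\,q^{rV_{ij}}=(q^{\theta_{ij}};q)_r$. By the method of moments, $\epsilon q^{-V_{ij}}\Rightarrow w_{ij}$. Likewise $q^\chi/\epsilon$ tends to a standard exponential variable.

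Put $Y=q^{-(b\oplus c)}$. By (2.1),
$$\mathbb E(zY;q)_\infty=(zq^{-b};q)_\infty(zq^{-c};q)_\infty/(z;q)_\infty$$
for $z=q,q^2,\dots$, and hence for all small $z$. The coefficients of $z$ and $z^2$ give
$$\mathbb EY=q^{-b}+q^{-c}-1,\qquad \operatorname{Var}(Y/\mathbb EY)\le\frac{1-q}{2q}.$$
Therefore $q^{-G(i,j)}=q^{-V_{ij}}(q^{-B}+q^{-C}-q^{-A})(1+o(1))$ in probability.

By induction, the variables $\epsilon^{i+j-2}q^{-G(i,j)}$, $1\le i<j$, converge jointly to the partition functions from $(1,2)$ to $(i,j)$. Indeed, $q^{-A}$ cancels $q^{-C}$ if $i=1$, cancels $q^{-B}$ if $j=i+1$, and is of lower order otherwise. Thus $\epsilon^{2N-3}q^{-L}\Rightarrow Z$, and the lemma follows. ∎

**The wedge.** Let $X_t$, $-T_1\le t\le T_2$, be a Brownian path and put $Y_t=X_t-|t|/4$. By the Cameron–Martin formula, $Y$ has density
$$\exp\Big(\tfrac12Y_0-\tfrac14Y_{-T_1}-\tfrac14Y_{T_2}-\tfrac1{32}(T_1+T_2)\Big)$$
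with respect to Wiener measure. The shear preserves white noise. So $e^{-(T_1+T_2)/32}\mathcal W$ is the partition function of the continuum polymer killed on leaving $\{x>|t|/4\}$. An endpoint at distance $y$ from the wall has weight $e^{B_i(y)-(\delta_i-1/4)y}$.

## 3 Definition of the pfaffians

Given $f$, put $\phi(\zeta)=\Gamma(\frac12+2\zeta)f(\zeta)$ and $\psi(\zeta)=\Gamma(\frac12-2\zeta)/f(\zeta)$. With the measure $d\zeta\,d\omega/(2\pi\mathrm i)^2$ understood, define
$$\begin{aligned}
\mathsf K_{11}(X,Y)&=\iint\phi(\zeta)\phi(\omega)\frac{\sin\pi(\zeta-\omega)}{\cos\pi(\zeta+\omega)}e^{-X\zeta-Y\omega},\\
\mathsf K_{12}(X,Y)&=\iint\phi(\zeta)\psi(\omega)\frac{\cos\pi(\zeta+\omega)}{\sin\pi(\zeta-\omega)}e^{-X\zeta+Y\omega}=-\mathsf K_{21}(Y,X),\\
\mathsf K_{22}(X,Y)&=\iint\psi(\zeta)\psi(\omega)\frac{\sin\pi(\zeta-\omega)}{\cos\pi(\zeta+\omega)}e^{X\zeta+Y\omega}.
\end{aligned}\tag{3.1}$$
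Arguments of $\phi$ run upwards along $\tau+\mathrm i\mathbb R$, and arguments of $\psi$ along $-\tau+\mathrm i\mathbb R$. We may take any $\tau\in(0,\frac14)$ with
$$4\tau(N-1)>|n-m|+2\ \text{ for (1.3)},\qquad 4\tau(T_1+T_2)>|T_1-T_2|\ \text{ for (1.4)}.\tag{3.2}$$
Such $\tau$ exist under the hypotheses of the theorems. Set
$$\mathcal F[f](s)=\operatorname{pf}(J-\mathsf K)_{L^2(s,\infty)}=\sum_{r\ge0}\frac{(-1)^r}{r!}\int_{(s,\infty)^r}\operatorname{pf}[\mathsf K(X_a,X_b)]_{a,b=1}^r\,dX.$$
The bounds in Section 5 give absolute convergence. Multiplying $f$ by a nonzero constant conjugates the kernel, and multiplying it by an exponential translates the kernel. Hence
$$\mathcal F[Ce^{c\zeta}f](s)=\mathcal F[f](s-c).\tag{3.3}$$

*Proof of Corollary 1.4 from Theorem 1.3.* In [5, Section 3], $F^{2;\alpha_1,\alpha_2;\eta}(s)$ is the Fredholm pfaffian of a kernel $A^{2;\alpha_1,\alpha_2;\eta}$ on $(s+\frac{\log2}{2\eta},\infty)$. After rescaling the integration variables by $4\eta$, that kernel is $4\eta\,\mathsf K(4\eta x,4\eta y)$ for the function
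$$f_0(\zeta)=\varphi_{\delta_1}(\zeta+\tfrac14)\,\varphi_{\delta_2}(\zeta-\tfrac14)\,e^{T\zeta^3/3},\qquad T=64\eta^3.$$
So $F^{2;\alpha_1,\alpha_2;\eta}(s)=\mathcal F[f_0](4\eta s+2\log2)$. For $T_1=T_2=T$, the function (1.4) equals $e^{-T\zeta/48}f_0(\zeta)$. Now apply (3.3). ∎

## 4 Proof of the matching

We prove Theorem 1.1. Fix $k\ge0$, and let $\Sigma_k$ be the sum of the weights (1.1) over triples with $\lambda_1\le k$. We write $\Sigma_k$ as a torus integral, an approach used by He and Wheeler [8, 9]. We then expand it into two half-space $q$-Whittaker processes and glue these along a cut.

### 4.1 A bilateral Littlewood identity

For $\sigma=(\sigma_1\ge\dots\ge\sigma_k)\in\mathbb Z^k$, let
$$H_\sigma(z)=\sum_{w\in S_k/\mathrm{Stab}(\sigma)}w\Big(z^\sigma\prod_{\sigma_a>\sigma_b}\frac{z_a-qz_b}{z_a-z_b}\Big)$$
be the Hall–Littlewood Laurent polynomial. Let $\sigma^+$ and $-\sigma^-$ be the sums of the positive and of the negative entries of $\sigma$. We have not found the next identity in the literature. It is the only place where the relation $q=(uv)^2$ enters the proof of Theorem 1.1.

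**Lemma 4.1.** *For $u<|z_a|<1/v$,*
$$\sum_{\sigma\text{ even}}v^{\sigma^+}u^{\sigma^-}H_\sigma(z)=\frac{\prod_{a,b=1}^k(1-qz_a/z_b)}{\prod_{a\le b}(1-v^2z_az_b)(1-u^2/(z_az_b))}.$$

*Proof.* Rescaling $z$, we may assume $v=1$ and $u^2=q$. Both sides are then invariant under $z\mapsto\sqrt q/z$, applied to all variables.

Put $\mathsf r(t)=(1-qt)/(1-t)$. Sort the terms of $H_\sigma$ by the set $I$ of variables that carry positive entries. Apply Macdonald's identity [12, III.5, Ex. 2],
$$\sum_{\sigma\ge0\text{ even}}H_\sigma(z)=\prod_a(1-z_a^2)^{-1}\prod_{a<b}\mathsf r(z_az_b),$$
to the variables in $I$ and to the variables $\sqrt q/z_a$ with $a\notin I$. The left side of the lemma becomes
$$\mathsf S_k=\sum_I\prod_{a\in I,\,b\notin I}\mathsf r\Big(\frac{z_b}{z_a}\Big)\prod_{a\in I}\frac{z_a^2}{1-z_a^2}\prod_{\substack{a<b\\a,b\in I}}\mathsf r(z_az_b)\prod_{a\notin I}\frac{z_a^2}{z_a^2-q}\prod_{\substack{a<b\\a,b\notin I}}\mathsf r\Big(\frac q{z_az_b}\Big).$$
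The right side is
$$\mathsf R_k=\prod_a\frac{(1-q)z_a^2}{(1-z_a^2)(z_a^2-q)}\prod_{a<b}\frac{(z_a-qz_b)(z_b-qz_a)}{(1-z_az_b)(z_az_b-q)}.$$

As functions of $z_1$, both vanish at $0$, are bounded at infinity and have only simple poles. By symmetry there is no pole at $z_1=z_b$. Moreover, both $\mathsf X=\mathsf S$ and $\mathsf X=\mathsf R$ satisfy
$$(1-z_1^2)\mathsf X_k\big|_{z_1^2=1}=\mathsf X_{k-1}(z_2,\dots,z_k)\prod_{b\ge2}\mathsf r(z_1z_b),$$
$$(1-z_1z_2)\mathsf X_k\big|_{z_1z_2=1}=\frac{(1-q)\,\mathsf X_{k-2}(z_3,\dots,z_k)}{(1-z_1^2)(1-z_2^2)}\prod_{b\ge3}\mathsf r(z_1z_b)\,\mathsf r(z_2z_b).$$
For $\mathsf R$ this is direct cancellation. For $\mathsf S$, only sets with $1\in I$, respectively $1,2\in I$, contribute. The factor linking these variables to $z_b$ is then the same whether or not $b\in I$.

By induction on $k$, the difference $\mathsf S_k-\mathsf R_k$ has no pole at $z_1^2=1$ or $z_1z_b=1$. By the inversion symmetry it has none at $z_1^2=q$ or $z_1z_b=q$. So it is constant in $z_1$, and hence zero. ∎

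Let $\langle F\rangle$ be the average of $F(z)\prod_{a\ne b}(1-z_a/z_b)/k!$ over the unit torus. Put $E(z)=\prod_{i,a}(1+x_iz_a)\prod_{j,a}(1+y_j/z_a)$. We use the dual Pieri rule and Littlewood's identity,
$$s_{\mu'}(z)\prod_{i,a}(1+x_iz_a)=\sum_{\lambda_1\le k}s_{\lambda/\mu}(x)s_{\lambda'}(z),\qquad \sum_{\mu'\text{ even}}s_{\mu'}(z)=\prod_{a\le b}\frac1{1-z_az_b}.$$
Together with Schur orthogonality, they give
$$\Sigma_k=\Big\langle E(z)\prod_{a\le b}(1-u^2z_az_b)^{-1}(1-v^2/(z_az_b))^{-1}\Big\rangle.$$

Let $m_t(\sigma)$ be the multiplicity of $t$ in $\sigma$. Hall–Littlewood orthogonality [12, VI.9] reads
$$\Big\langle\frac{H_\sigma(z)H_{\tilde\sigma}(1/z)}{\prod_{a,b}(1-qz_a/z_b)}\Big\rangle=\frac{\mathbf 1_{\sigma=\tilde\sigma}}{\prod_{t\in\mathbb Z}(q)_{m_t(\sigma)}}.$$
Applying Lemma 4.1 at $1/z$, we obtain
$$\Sigma_k=\sum_{\sigma\text{ even}}\frac{v^{\sigma^+}u^{\sigma^-}}{\prod_t(q)_{m_t(\sigma)}}\cdot\big(\text{coefficient of }H_\sigma\text{ in }E\big).\tag{4.1}$$

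### 4.2 Two half-space processes

In the rest of Section 4, $\alpha$ and $\beta$ denote partitions. Put $\mathsf d(\lambda)=\prod_{i\ge1}(q)_{\lambda_i-\lambda_{i+1}}$ and $\mathsf e(\lambda)=\mathbf 1_{\lambda'\text{ even}}/\mathsf d(\lambda)$. The one-variable $q$-Whittaker functions are
$$P_{\lambda/\mu}(t)=t^{|\lambda/\mu|}\prod_{i\ge1}\binom{\lambda_i-\lambda_{i+1}}{\lambda_i-\mu_i}_q,\qquad Q_{\lambda/\mu}(t)=\frac{\mathsf d(\mu)}{\mathsf d(\lambda)}P_{\lambda/\mu}(t).$$
They extend to several variables by branching.

For $\alpha_1+\beta_1\le k$, let $[\alpha,\beta]\in\mathbb Z^k$ have the column lengths of $\alpha$ as its positive entries, and minus those of $\beta$ as its negative entries.

By the Pieri rule [12, III (3.2)], the coefficient of $H_{\tilde\sigma}$ in $H_\sigma\prod_a(1+tz_a)$ is $\prod_{i\in\mathbb Z}t^{r_i}\binom{m_i(\tilde\sigma)}{r_i}_q$. Here $\tilde\sigma$ arises from $\sigma$ by raising $r_i$ entries from $i-1$ to $i$. Separate the factors with $i>0$, $i<0$ and $i=0$. This gives the first formula below, and $z\mapsto1/z$ gives the second:
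$$\begin{aligned}
H_{[\alpha,\beta]}\prod_a(1+tz_a)&=\sum_{\tilde\alpha,\tilde\beta}P_{\tilde\alpha/\alpha}(t)Q_{\beta/\tilde\beta}(t)\frac{(q)_{k-\tilde\alpha_1-\tilde\beta_1}}{(q)_{k-\tilde\alpha_1-\beta_1}}H_{[\tilde\alpha,\tilde\beta]},\\
H_{[\alpha,\beta]}\prod_a(1+t/z_a)&=\sum_{\tilde\alpha,\tilde\beta}Q_{\alpha/\tilde\alpha}(t)P_{\tilde\beta/\beta}(t)\frac{(q)_{k-\tilde\alpha_1-\tilde\beta_1}}{(q)_{k-\alpha_1-\tilde\beta_1}}H_{[\tilde\alpha,\tilde\beta]}.
\end{aligned}\tag{4.2}$$

For $g,h\in\mathbb Z^{\{0,\dots,m\}}$ define
$$\Omega(g,h)=\frac{\prod_{d=1}^{m-1}(q)_{k-g_d-h_d}}{\prod_{d=1}^m(q)_{k-\max(g_{d-1},g_d)-\max(h_{d-1},h_d)}}.$$
Expand $E$ by (4.2), starting from $1=H_{[\emptyset,\emptyset]}$ and inserting first all the $x_i$, then $y_m,\dots,y_1$. Formula (4.1) becomes
$$\Sigma_k=\sum\Big(v^{|\alpha^0|}\mathsf e(\alpha^0)P_{\alpha^m}(x)\prod_{d=1}^mQ_{\alpha^d/\alpha^{d-1}}(y_d)\Big)\Big(u^{|\beta^0|}\mathsf e(\beta^0)\prod_{d=1}^mP_{\beta^{d-1}/\beta^d}(y_d)\Big)\Omega(g,h).\tag{4.3}$$
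The sum runs over $\alpha^0,\dots,\alpha^m$ and $\beta^0,\dots,\beta^m=\emptyset$, with $g_d=\alpha^d_1$ and $h_d=\beta^d_1$.

The next lemma identifies the two brackets. It is essentially contained in [2, 13].

Let $I$ be an order ideal of $\{1\le i\le j\le N\}$ on which $p_{ij}=X_iX_j$. For $0\le d\le N$, let $o_d$ be the last point of the diagonal $j-i=d$ that lies in $I$ or in row $0$. Give a sequence $\alpha^0,\dots,\alpha^N=\emptyset$ the weight $\mathsf e(\alpha^0)$ times one factor for each step $o_{d-1}\to o_d$:

- $Q_{\alpha^d/\alpha^{d-1}}(X_j)$ for a step $(i,j-1)\to(i,j)$;
- $P_{\alpha^{d-1}/\alpha^d}(X_i)$ for a step $(i,j)\to(i-1,j)$.

**Lemma 4.2.** *The total weight is $\prod_{(i,j)\in I,\,i<j}(p_{ij};q)_\infty^{-1}$. After normalization, $(\alpha_1^d)_d$ has the law of $(G(o_d))_d$.*

*Proof.* This is trivial for $I=\emptyset$. We add one point at a time.

Adding $(i,i)$ replaces $\mathsf e(\kappa)Q_{\nu/\kappa}(X_i)$ by $\mathsf e(\lambda)P_{\lambda/\nu}(X_i)$, where $\nu=\alpha^1$. Necessarily $\kappa=(\nu_2,\nu_2,\nu_4,\nu_4,\dots)$ and $\lambda=(\nu_1,\nu_1,\nu_3,\nu_3,\dots)$. Both weights equal $X_i^{\nu_1-\nu_2+\nu_3-\cdots}/\mathsf d(\nu)$, and $\lambda_1=\nu_1$ as required.

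Now add $(i,j)$ with $i<j$, and let $\mu,\nu$ be the partitions at $(i,j-1)$ and $(i-1,j)$. For $k\ge\max(\mu_1,\nu_1)$, use (4.2) to compute the coefficient of $H_{[\mu,\emptyset]}$ in $H_{[\nu,\emptyset]}\prod_a(1+X_iz_a)(1+X_j/z_a)$ in both orders. After division by $(q)_{k-\mu_1}$, this gives
$$\sum_\lambda\frac{Q_{\lambda/\mu}(X_j)P_{\lambda/\nu}(X_i)}{(q)_{k-\lambda_1}}=\sum_{\kappa,\,r\ge0}\frac{p_{ij}^r}{(q)_r}P_{\mu/\kappa}(X_i)Q_{\nu/\kappa}(X_j)\frac{(q)_{k-r-\kappa_1}}{(q)_{k-r-\mu_1}(q)_{k-r-\nu_1}}.$$
For smaller $k$ both sides vanish. By (2.1), the last fraction is $\mathbb E[1/(q)_{k-\ell}]$ with
$$\ell=r+\kappa_1+\big((\mu_1-\kappa_1)\oplus(\nu_1-\kappa_1)\big).$$
The matrix $(1/(q)_{k-\ell})_{k,\ell\ge0}$ is unitriangular. So $\lambda_1$ on the left and $\ell$ on the right have the same unnormalized law. This is rule (2.2). ∎

### 4.3 Gluing

Let $\tilde G$ be an independent growth process that runs backwards through the triangle $\Delta=\{n<i\le j\le N\}$, with the same parameters $p_{ij}$. Thus $\tilde G(i,N+1)=0$ and $\tilde G(i,i)=\tilde G(i,i+1)$, and (2.2) is applied to
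$$A'=\tilde G(i+1,j+1),\qquad B'=\tilde G(i+1,j),\qquad C'=\tilde G(i,j+1).$$

For an order ideal $I\subset\Delta$ and $0\le d\le m$, let $o_d$ now be the last point of the diagonal $j-i=d$ in $I$ or in row $n$. Put
$$\Omega_I=\Omega(g,h),\qquad g_d=G(o_d),\qquad h_d=\tilde G(o_d+(1,1)).$$

Apply Lemma 4.2 to the rows $i\le n$, with $X=(vx,y/v)$. Apply it again to the reflection of $\Delta$, with $X=(uy_m,\dots,uy_1)$. By homogeneity, the resulting weights are the two brackets of (4.3). Hence
$$\Sigma_k=\Pi\cdot\mathbb E\,\Omega_\emptyset,\qquad \Pi=\prod_{i<j}(p_{ij};q)_\infty^{-1}.$$

**Lemma 4.3.** *$\mathbb E\,\Omega_I$ does not depend on $I$.*

*Proof.* Adding a point $(i,i)$ to $I$ changes only $g_0$ and $h_0$. They are at most $g_1$ and $h_1$ both before and after, so $\Omega$ is unchanged.

Now add $o=(i,j)$ with $i<j$. Condition on $G$ in $I$ and in the rows $\le n$, and on $\tilde G$ outside $I\cup\{o\}$. By monotonicity, the only change in $\Omega$ is that
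$$\frac{(q)_{k-\tilde G(o)-A}}{(q)_{k-\tilde G(o)-B}(q)_{k-\tilde G(o)-C}}\quad\text{becomes}\quad\frac{(q)_{k-G(o)-A'}}{(q)_{k-G(o)-B'}(q)_{k-G(o)-C'}}.$$
By (2.1) and (2.2), both have conditional mean $\mathbb E[1/(q)_{k-\ell}]$, where
$$\ell=V_{ij}+A+A'+\big((B-A)\oplus(C-A)\big)+\big((B'-A')\oplus(C'-A')\big)$$
and the three random terms are independent. ∎

For $I=\Delta$ we have $h=0$ and $L=g_0\ge g_1\ge\dots\ge g_m$. The product telescopes to $\Omega_\Delta=1/(q)_{k-L}$. Thus $\Sigma_k=\Pi\,\mathbb E[1/(q)_{k-L}]$. Dividing by the limit as $k\to\infty$ gives
$$\mathbb M(\lambda_1\le k)=\mathbb E\big[(q)_\infty/(q)_{k-L}\big]=\mathbb P(L+\chi\le k).$$
This proves Theorem 1.1. ∎

## 5 Proof of the polymer formulas

We pass first to the log-gamma polymer and then to the continuum, following the order of limits in [11].

### 5.1 Proof of Theorem 1.2

**The discrete kernel.** Let $D$ be an independent integer with $\mathbb P(D=d)\propto q^{d^2}$. Put $\Theta(t)=\mathbb E\,t^{2D}$, $\vartheta(t)=(t;q)_\infty(q/t;q)_\infty$ and
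$$F(z)=\prod_i\frac{(v^2x_i/z;q)_\infty}{(x_iz;q)_\infty}\prod_j\frac{(y_j/z;q)_\infty}{(u^2y_jz;q)_\infty},$$
$$\Phi(z)=\frac{(q)_\infty F(z)}{(v^2/z^2;q)_\infty},\qquad\Psi(z)=\frac{(q)_\infty}{F(z)(u^2z^2;q)_\infty}.$$
We claim that under $\mathbb M$ the process $\{\lambda_i-i+\frac12+2D\}$ is pfaffian with kernel
$$\begin{aligned}
K_{11}(k,l)&=\oint\!\!\oint z^{-k}w^{-l}\,\Phi(z)\Phi(w)\frac{\vartheta(w/z)}{\vartheta(u^2zw)}\cdot\frac{v^2\,\Theta(zw/v^2)}{z^{1/2}w^{3/2}},\\
K_{12}(k,l)&=\oint\!\!\oint z^{-k}w^{l}\,\Phi(z)\Psi(w)\frac{\vartheta(u^2zw)}{\vartheta(w/z)}\cdot\frac{w^{1/2}\,\Theta(z/w)}{z^{1/2}},\\
K_{22}(k,l)&=\oint\!\!\oint z^{k}w^{l}\,\Psi(z)\Psi(w)\frac{\vartheta(w/z)}{\vartheta(u^2zw)}\cdot\frac{v^2\,\Theta(v^2/(zw))}{z^{1/2}w^{3/2}}.
\end{aligned}\tag{5.1}$$
The measure is $dz\,dw/((2\pi\mathrm i)^2zw)$. The contours are circles with radii in $(r_0,1/r_0)$, where $r_0=\max(u,v,x_i,y_j)$, and $|w|<|z|$ in $K_{12}$.

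Indeed, [4, Theorem 2.5] states this for the measure without parity conditions, with $\Phi$ multiplied and $\Psi$ divided by $(v/z;uv)_\infty/(uz;uv)_\infty$. That ratio is exactly what two extra letters, $u$ in $x$ and $v$ in $y$, contribute to $F$. So the claim holds for alphabets containing these letters.

For each correlation function, this is an identity of formal power series in $u$, $v$ and the power sums of the remaining letters. Subtracting $u^r$ and $v^r$ from the respective $r$-th power sums removes the extra letters. Analytic continuation then gives the claim for all our parameters.

**Rescaling.** Take the parameters of Lemma 2.1, so that $r_0=q^{1/4}$. Put $z=q^{-\zeta}$ and $w=q^{-\omega}$. The variables $\zeta,\omega$ run over the contours of (3.1), cut to imaginary parts $t,t'\in[-\pi/\epsilon,\pi/\epsilon]$.

Since $(q^a;q)_\infty=(q)_\infty(1-q)^{1-a}/\Gamma_q(a)$, we get
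$$\Phi(z)=(1-q)^{\frac{m-n-1}2-(2N-2)\zeta}\phi_q(\zeta),\qquad\Psi(z)=(1-q)^{\frac{n-m-1}2+(2N-2)\zeta}\psi_q(\zeta).$$
Here $\phi_q,\psi_q$ are the functions $\phi,\psi$ for (1.3), with $\Gamma$ replaced by $\Gamma_q$. Moreover
$$\frac{\vartheta(q^a)}{\vartheta(q^b)}=\frac{\Gamma_q(b)\Gamma_q(1-b)}{\Gamma_q(a)\Gamma_q(1-a)}\longrightarrow\frac{\sin\pi a}{\sin\pi b}.\tag{5.2}$$
The last fraction in each line of (5.1) is bounded and tends to $1$, because $\sqrt\epsilon D$ has uniformly Gaussian tails.

Put $X=\epsilon k+(2N-2)\log(1-q)$, and define $Y$ from $l$ in the same way. Conjugate away the constants $(1-q)^{\pm(m-n)/2}$. The integrands of $\epsilon^{-1}K(k,l)$ then converge pointwise to those of (3.1).

**Domination.** Let $[t]=1+|1-q^{\mathrm it}|/\epsilon$ and $\mathcal E(t)=\pi|t|-\epsilon t^2/2$. For fixed $\sigma>0$, uniformly in $\epsilon\le1$ and $|t|\le2\pi/\epsilon$, we have
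$$|\Gamma_q(\sigma+\mathrm it)|\asymp[t]^{\sigma-1/2}e^{-\mathcal E(t)/2}.\tag{5.3}$$
For $\sigma=\frac12$ this follows from the equality in (5.2), since the triple product identity and Poisson summation give
$$(q)_\infty\vartheta(q^{1/2+\mathrm it})=\sqrt{2\pi/\epsilon}\sum_{r\text{ odd}}e^{-(\epsilon t-r\pi)^2/2\epsilon}.$$
For other $\sigma$, integrate the logarithmic derivative
$$(\log\Gamma_q)'(a)=-\log(1-q)-\sum_{r\ge0}\frac{\epsilon}{e^{\epsilon(r+a)}-1}$$
horizontally. Replacing the sum by an integral shows that it is within $1/\operatorname{Re}a$ of $\log\frac{1-q^a}{1-q}$. This proves (5.3). By the functional equation of $\Gamma_q$, the lower bound in (5.3) also holds for $\sigma=0$.

Now insert (5.3) into the integrands, using $[2t]\le2[t]$ and $[t]\asymp1+|t|$ for $|t|\le\pi/\epsilon$. Each integrand is at most
$$C\,e^{-\tau(X+Y)}\big((1+|t|)(1+|t'|)\big)^{-\kappa}\exp\Big(|\mathcal E(t+t')-\mathcal E(t-t')|-\tfrac12\mathcal E(2t)-\tfrac12\mathcal E(2t')\Big),$$
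where $\kappa=2\tau(N-1)-|n-m|/2$. By (3.2), $\kappa>1$.

The last exponent is nonpositive. By symmetry we may assume $0\le t'\le t\le\pi/\epsilon$, and then it equals
$$2t'(\pi-\epsilon t)-t(\pi-\epsilon t)-t'(\pi-\epsilon t')\le0.$$

Thus $\epsilon^{-1}K\to\mathsf K$, with the uniform bound $Ce^{-\tau(X+Y)}$. By Hadamard's inequality and dominated convergence, the Fredholm series for $\mathbb P(\lambda_1+2D\le k)$ tends to $\mathcal F[f](s)$ when $X\to s$. Since $\epsilon D\to0$ in probability, Theorem 1.1 and Lemma 2.1 identify the limit as $\mathbb E\exp(-e^{-s}Z)$. ∎

### 5.2 Proof of Theorem 1.3

Let $\rho\to\infty$, and take
$$n=\lfloor T_1\rho^2/2\rfloor,\quad m=\lfloor T_2\rho^2/2\rfloor,\quad c_1=\delta_1,\quad c_N=\delta_2,\quad c_i=\rho+\tfrac12\ \text{ otherwise}.$$

**The pfaffian.** By Theorem 1.2 and (3.3), $\mathbb E\exp(-e^{-s}\rho^{2N-4}Z)=\mathcal F[f_\rho](s)$. Here $f_\rho$ is (1.3) with each of the $N-2$ factors $\varphi_{\rho+1/2}(z)$ replaced by $\hat\varphi(z)=\rho^{2z}\varphi_{\rho+1/2}(z)$.

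Stirling's series gives $\log\hat\varphi(z)=(z^3-z/4)/(3\rho^2)+O(\rho^{-4})$ for fixed $z$. So $f_\rho$ converges pointwise to (1.4). Also, $(\log\Gamma)'(a+\frac12)=\log a+O(|a|^{-2})$ gives
$$\log|\hat\varphi(\sigma+\mathrm it)|=-\sigma\log(1+t^2/\rho^2)+O(\rho^{-2}),$$
uniformly for $|\sigma|\le1$ and real $t$.

By (3.2), the factors $\hat\varphi$ therefore contribute at most $C(1+t^2/\rho^2)^{-c\rho^2}$ to $\phi$ and to $\psi$ on their contours, for some $c>0$. This bound decreases in $\rho$, so for large $\rho$ it gives uniform polynomial decay of any prescribed order. Apart from $e^{-\tau(X+Y)}$, the rest of the integrand grows at most polynomially. As in Section 5.1, $\mathcal F[f_\rho](s)\to\mathcal F[f](s)$.

It remains to prove that $\rho^{2N-4}Z\Rightarrow\mathcal W$. For a straight wall, such a limit is due to Parekh [14]. We use the chaos method of [1, 6].

**Random walk representation.** Call $\{i\le n<j\}$ the *rectangle*, $j-i$ the *height* of a site, and $\{2\le i<j\le N-1\}$ the *bulk*. In the bulk put $\bar w=w/\mathbb Ew$, whose variance is asymptotic to $1/(2\rho)$. Then $\rho w=\bar w/2$ outside the rectangle and $\rho w=\gamma\bar w/2$ inside it, where
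$$\gamma=\frac{2\rho}{2\rho-1/2}=e^{1/(4\rho)+O(\rho^{-2})}.$$
Let
$$U_1(d)=\prod_{j=2}^{d+2}\rho w_{1j},\qquad U_2(d)=\prod_{i=N-1-d}^{N-1}\rho w_{iN}.$$
Let $R_1(d)$ and $R_2(d)$ count the factors of these products that lie in the rectangle.

Under $\mathbf E_d$, run a symmetric up-right walk from $(2,d+2)$ until it reaches column $N$. Let $\pi$ be the set of sites visited before then, $S$ their heights, and $d'$ the last of these heights. Let $R$ count the sites of $\pi$ in the rectangle. Then
$$\rho^{2N-4}Z=U_1(N-3)U_2(N-3)w_{1N}+\frac1\rho\sum_{d=1}^{N-3}\mathbf E_d\Big[\mathbf 1_{\min S>0}\,U_1(d)U_2(d')\,\gamma^R\prod_\pi\bar w\Big].\tag{5.4}$$

**Truncation.** If $1/w$ has shape $\rho+\frac12+\delta$, then
$$\log\mathbb E(\rho w)^{1/5}=\frac{1/10-\delta}{5\rho}+O(\rho^{-2}).$$
The factors of $U_i$ have $\delta=\delta_i$ outside the rectangle and $\delta=\delta_i-\frac12$ inside it. Since $\delta_i\ge\frac12$, the sequence $\big(U_i(d)e^{d/(3\rho)}\gamma^{-2R_i(d)}\big)^{1/5}$ is a supermartingale for large $\rho$. Hence
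$$U_i(d)\le C_i\,e^{-d/(3\rho)}\gamma^{2R_i(d)}\quad\text{for all }d,$$
with random constants $C_i$ that are tight in $\rho$. The first term of (5.4) is then at most $C_1C_2w_{1N}e^{-2(N-3)/(3\rho)}\gamma^{2N}$, which tends to $0$ in probability.

Every path contributing to the sum meets the rectangle. Let $(i,j)$ and $(i',j')$ be its first and last sites there. Then
$$R=i'-i+j'-j+1,\qquad R_1(d)\le j-n,\qquad R_2(d')\le n+1-i'.$$
It follows that $R+2R_1(d)+2R_2(d')\le2\max S+3$.

Let $M$ be the largest displacement of the height from $d$ during $2N$ steps of the unstopped walk. Then $\max S\le d+M$ and $d'\ge d-M$. Given $U_1,U_2$, the part of the sum in (5.4) with $\max S>\Lambda\rho$ therefore has mean at most
$$\frac{2C_1C_2}\rho\sum_{d\ge1}\mathbf E\big[e^{-d/(7\rho)+M/\rho};\ d+M>\Lambda\rho\big].$$
Since $M/\rho$ has uniformly Gaussian tails, this tends to $0$ in probability as $\Lambda\to\infty$, uniformly in large $\rho$.

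**The truncated sum.** Keep only the paths with $\max S\le\Lambda\rho$. By Donsker's theorem, $U_i(\lfloor\rho x\rfloor)\Rightarrow e^{B_i(x)-\delta_ix}$ on $[0,\Lambda]$. By Skorokhod's representation we may assume almost sure uniform convergence, and we condition on $U_1,U_2$.

Send $(i,j)$ to $(t,x)=((i+j)/\rho^2,(j-i)/\rho)$, so that each site has a cell of area $a=2/\rho^3$. The truncated sum is a multilinear polynomial in the standardized variables $(\bar w-1)/\sqrt{\operatorname{Var}\bar w}$. These are independent and have uniformly bounded fourth moments. By [6, Theorem 2.3], such a polynomial converges in law to a Wiener chaos series under two conditions:

- its degree $r$ coefficients, multiplied by $a^{-r/2}$, converge in $L^2$ to the chaos kernels;
- its $L^2$ tails in $r$ are uniformly small.

We check both. The walk starts and ends at rescaled times $o(1)$ and $T_1+T_2+o(1)$. It enters and leaves the rectangle at times $T_1+o(1)$, and $R+1$ is the sum of its heights at these two sites. So $\gamma^R$ is bounded, and it tends to $e^{X_{T_1}/2}$ when the rescaled path converges uniformly to $X$.

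Since $\sqrt{\operatorname{Var}\bar w/a}\sim\rho/2$, the local limit theorem and the invariance principle for bridges show that the rescaled coefficients converge almost everywhere to
$$\int_0^\Lambda dy\ \mathbf E_y\Big[e^{B_1(y)-\delta_1y}\,e^{X_{T_1}/2}\,e^{B_2(X_T)-\delta_2X_T}\prod_{b=1}^r\delta_0(X_{t_b}-x_b);\ 0<X<\Lambda\Big].\tag{5.5}$$
Here $X$ is a Brownian motion from $y$, $T=T_1+T_2$, and $\delta_0$ is the Dirac mass.

For any site, the sum over $d$ of the probabilities of visiting it is at most $2$, as one sees by reversing the walk. Hence, for $t_1<\dots<t_r$, the rescaled coefficients are bounded by $C^r\mathbf 1_{0<x_1\le\Lambda}$ times the product of the rescaled free transition kernels between consecutive sites. As in [1], these products converge in $L^2$ and have squared norm at most $C^r/\Gamma(r/2)$. Both conditions follow by dominated convergence.

**Removing the truncation.** As $\Lambda\to\infty$, the kernels (5.5) increase to the chaos kernels of $\mathcal W$. This follows by splitting the path at time $T_1$ and reversing its second part.

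Given $B_1,B_2$, the initial data are at most $Ce^{-x/3}$. Comparing chaos kernels with those of the equation on the whole line gives $\|\mathcal Z_i(T_i,x)\|_2\le Ce^{-x/3}$. Hence, conditionally,
$$\|\mathcal W\|_2\le C\int_0^\infty e^{-x/6}\,dx<\infty,$$
and the truncated series converge to $\mathcal W$ in $L^2$. Together with the uniform truncation estimate, this proves $\rho^{2N-4}Z\Rightarrow\mathcal W$, and with it Theorem 1.3. ∎

## References

1. T. Alberts, K. Khanin, J. Quastel, *The intermediate disorder regime for directed polymers in dimension 1+1*, Ann. Probab. 42 (2014).
2. G. Barraquand, A. Borodin, I. Corwin, *Half-space Macdonald processes*, Forum Math. Pi 8 (2020).
3. G. Barraquand, A. Krajenbrink, P. Le Doussal, *Half-space stationary Kardar–Parisi–Zhang equation*, arXiv:2003.03809.
4. D. Betea, J. Bouttier, P. Nejjar, M. Vuletić, *The free boundary Schur process and applications I*, Ann. Henri Poincaré 19 (2018), arXiv:1704.05809.
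5. D. Betea, J. Bouttier, P. Nejjar, M. Vuletić, *New edge asymptotics of skew Young diagrams via free boundaries*, FPSAC 2019, arXiv:1902.08750.
6. F. Caravenna, R. Sun, N. Zygouras, *Polynomial chaos and scaling limits of disordered systems*, J. Eur. Math. Soc. 19 (2017).
7. J. He, *Boundary current fluctuations for the half space ASEP and six vertex model*, arXiv:2303.16335.
8. J. He, M. Wheeler, *Periodic q-Whittaker and Hall–Littlewood processes*, arXiv:2310.03527.
9. J. He, M. Wheeler, *Free boundary q-Whittaker and Hall–Littlewood processes*, arXiv:2512.02267.
10. T. Imamura, M. Mucciconi, T. Sasamoto, *Skew RSK dynamics: Greene invariants, affine crystals and applications to q-Whittaker polynomials*, Forum Math. Pi 11 (2023).
11. T. Imamura, M. Mucciconi, T. Sasamoto, *Solvable models in the KPZ class: approach through periodic and free boundary Schur measures*, arXiv:2204.08420.
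12. I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.
13. K. Matveev, L. Petrov, *q-randomized Robinson–Schensted–Knuth correspondences and random polymers*, Ann. Inst. Henri Poincaré D 4 (2017).
14. S. Parekh, *Positive random walks and an identity for half-space SPDEs*, arXiv:1901.09449.
15. J. Zeng, X. Zhang, *Stationary log-gamma polymer in half-space*, arXiv:2602.19500.
16. *Half-space KPZ equation in the bulk*, preprint, arXiv:2612.22858.
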